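# CHEAP TALK BETWEEN MEMORY AND CRITIC: LIMITS OF THE RETRACE DISCREPANCY OBJECTIVE UNDER TRUNCATED CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that detects missing memory need not help to learn it. Anonymous (2026) introduced the Retrace discrepancy and added it, with weight $\beta$ and frozen value heads, to the critic losses that train a recurrent memory. They left open what this joint objective learns.

We show that no $\beta>0$ is small enough to guarantee convergence to a useful memory. We assume exactly fitted heads, a fixed replay distribution, and a memory that restarts at segment boundaries. For every $\beta>0$, we construct a three-step POMDP in which *every* stationary memory, of any size, leaves the task critic identically zero at the only decision. Without the discrepancy term, some stationary $k$-state memory has squared critic error $O(1/k^2)$. The behaviour policy depends on the cue but can be arbitrarily close to uniform. As $\beta\to0$, informative memories in these examples miss stationarity by $\Omega(\beta^2)$, and this rate is optimal.

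In a second example, with observation-based behaviour, natural-gradient training forgets a one-bit cue from every fully supported initialisation. Both failures arise because freezing the heads makes memory and critic play a cheap-talk game. Unfreezing the heads repairs both examples.

## 1 INTRODUCTION

An agent in a Partially Observable Markov Decision Process (POMDP) must decide what to remember, usually without supervision. Allen et al. (2024) proposed the λ-*discrepancy*, the disagreement between two TD(λ) value functions, as a guide. Anonymous (2026) carried the idea over to replay using Retrace (Munos et al., 2016). They proved that a single on-policy witness makes their *Retrace discrepancy* nonzero for almost every pair of behaviour and target policies.

Their theory concerns a fixed representation. Their agent trains its memory on three critic losses plus $\beta$ times the squared discrepancy, and they name the analysis of this joint optimisation as the next theoretical step. A guarantee for small $\beta$ seems plausible: adding a bounded penalty of weight $\beta$ to a minimisation problem worsens the original loss at the optimum by only $O(\beta)$.

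That reasoning fails because of one design choice. The value heads are frozen in the discrepancy term, so heads and memory minimise different losses. The heads try to predict their targets. The memory gains by misreporting the past in a way that brings the heads closer together. The heads then adapt to the misreport, and the memory misreports again. We show that this process can have no useful resting point.

The closest analysis of representation learning is by Tang & Munos (2023). They show that TD updates with exactly fitted linear heads preserve the rank of the representation, and that they decrease value error in reversible chains. Their objective has no term that acts on the representation alone. The effect of such a term is the subject of the theory of strategic communication (Crawford & Sobel, 1982). To our knowledge, that theory has not been connected to value discrepancies.

Our main contributions, for exactly fitted heads, fixed replay and truncated context, are:

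- We construct, for every $\beta>0$, a POMDP and a cue-dependent behaviour for which every stationary memory has constant critic error and memoryless performance. We determine the order in $\beta$ by which informative memories miss stationarity.
- We prove that natural-gradient training can erase a cue from every fully supported initialisation, even on policy. This example needs the cue's replay-weighted squared stakes to be $O(\beta^2)$.
- We show that fitting the heads to the same loss as the memory removes both failures.

## 2 BACKGROUND

We follow the notation of Anonymous (2026). At time $t$ the agent sees $\omega_t$, holds a memory state $m_t$, takes action $a_t$ and receives $r_{t+1}$. Data come from a behaviour policy $\mu$, and values are estimated for a target policy $\pi$.

### 2.1 The Retrace Discrepancy as a Training Objective

Fix $0<\gamma<1$ and distinct $\lambda_1,\lambda_2\in[0,1]$, and set $\lambda_0=0$. The agent has a task critic $q_0$ and auxiliary heads $q_1,q_2$. Head $j$ regresses on the detached Retrace target

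$$
y^j_t=r_{t+1}+\gamma\Big[\mathbb E_{a\sim\pi}\,q_j(\omega_{t+1},m_{t+1},a)+c^j_{t+1}\big(y^j_{t+1}-q_j(\omega_{t+1},m_{t+1},a_{t+1})\big)\Big]. \tag{1}
$$

Here $c^j=\lambda_j\min\{1,\pi/\mu\}$, and the bracket is zero at termination. The per-step loss that trains the memory is

$$
\ell(q,y)=\sum_{j=0}^2(q_j-y^j)^2+\beta\,(q_1-q_2)^2 . \tag{2}
$$

This is the objective in equations 10 and 53–56 of Anonymous (2026) when the twin branches of each head coincide. Their actor loss does not reach the memory. **The heads are trained on the first term of equation 2 only.**

### 2.2 Cheap Talk

In a cheap-talk game, a sender observes a state and sends a costless message to a receiver, who then acts. The two prefer different actions, and the difference is called the *bias*. For states on an interval and a constant nonzero bias, Crawford & Sobel (1982) show that equilibria reveal only a finite partition. The loss in the best equilibrium vanishes with the bias (Spector, 2000). Variants with states on a circle were studied by Filipovich (2008) and, for learning agents, by Noukhovitch et al. (2021). We borrow the circle from this literature.

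## 3 METHOD

We first identify the game hidden in equation 2. We then give two lower bounds and a repair. Full proofs are in Appendix A.

**Setting.** We consider finite POMDPs with bounded episode length whose observations reveal the time step. Episodes are cut into segments of $W$ steps. The *context* $h_t$ lists the observations of the current segment up to time $t$, each with its preceding action.

A *memory* is a table $\nu(m\mid h)$ over a finite state set of any size. Given the trajectory, the states $m_t\sim\nu(\cdot\mid h_t)$ are drawn independently. This includes every deterministic recurrent network that restarts at each segment, an idealisation of replay from a zero initial state (Kapturowski et al., 2019).

Trajectories come from a fixed behaviour $\mu(a\mid h)$ that is positive on legal actions and whose probabilities are recorded. The target $\pi(a\mid\omega,m)$ is arbitrary. The heads are exactly fitted:

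$$
q_j(\omega,m,a)=\mathbb E\big[y^j_t\mid \omega_t=\omega,\ m_t=m,\ a_t=a\big]. \tag{3}
$$

Backward induction determines them. If $m$ never occurs with $\omega$, we copy its values from a state that does. Any other convention could only increase the gap defined next.

Holding the heads and targets of $\nu$ fixed, define

$$
C_\nu(h,m)=\mathbb E\big[\ell(q(\omega_t,m,a_t),y_t)\mid h_t=h\big],\qquad
\mathcal L_\nu(\nu')=\sum_{h,m}\Pr(h)\,\nu'(m\mid h)\,C_\nu(h,m),
$$

where $\Pr(h)$ is the probability that an episode visits $h$. The *stationarity gap* is

$$
\operatorname{Gap}(\nu)=\mathcal L_\nu(\nu)-\min_{\nu'}\mathcal L_\nu(\nu').
$$

We call $\nu$ *stationary* if its gap is zero. Since $\mathcal L_\nu$ is linear, these are exactly the fixed points of projected gradient descent on the table. We also study natural-gradient training in continuous time $\tau$, started from a table with positive entries:

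$$
\frac{d}{d\tau}\log\nu(m\mid h)=-C_\nu(h,m)+\sum_{m'}\nu(m'\mid h)\,C_\nu(h,m'). \tag{4}
$$

### 3.1 From the Joint Objective to a Cheap-Talk Game

Write $q^\pm=q_1\pm q_2$ and $y^\pm=y^1\pm y^2$. Completing the square gives

$$
\ell(q,y)=(q_0-y^0)^2+\tfrac12(q^+-y^+)^2+\frac{1+2\beta}{2}\Big(q^--\frac{y^-}{1+2\beta}\Big)^2+\frac{\beta\,(y^-)^2}{1+2\beta}. \tag{5}
$$

The heads want $q^-$ to predict $y^-$, whereas the memory wants it to predict $y^-/(1+2\beta)$. The memory is therefore a biased sender, and the heads are its receiver. For small $\beta$, the incentive to misreport is weak.

**Theorem 1** (The full context is nearly stationary)**.** *In every POMDP of our setting, the memory $m_t=h_t$ satisfies*

$$
\operatorname{Gap}\le\frac{2\beta^2}{1+2\beta}\ \mathbb E\sum_t q^-(\omega_t,m_t,a_t)^2 .
$$

If the context is the entire history, this memory is Markov and the right-hand side is zero (Anonymous, 2026, Corollary 2). Some limit on the memory is therefore necessary for a lower bound covering all stationary points. In our examples the restart comes after the only decision, so it costs nothing for control.

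### 3.2 Every Stationary Memory Can Be Useless

Both examples have three steps and $W=2$.

- At step 0, the agent sees a cue.
- At step 1, the *junction*, it sees only an independent uniform sign $\sigma$. It chooses an action $a$ and receives a reward $r$.
- At step 2, after the restart, it sees a blank observation and receives a final reward $z$.

Steps 0 and 2 each have one legal action. Define the effective weight

$$
b=\beta\gamma^2(\lambda_1-\lambda_2)^2 .
$$

In the *Compass* environment, cues and junction actions are the $n$ angles in $G=\{2\pi i/n:0\le i<n\}$, with $n$ even. The cue $\theta$ is uniform. For a parameter $\kappa\in(0,\tfrac12]$, set

$$
\mu(a\mid\theta)=\frac{1+\kappa\sin(\theta-a)}{n},\qquad
r=\frac{\cos(\theta-a)}{1+\kappa\sin(\theta-a)},\qquad
z=\sigma\,(2+r). \tag{6}
$$

Rewards are bounded by 4. Replay generated by an earlier recurrent policy can depend on the cue in this way. The policy $a=\theta$ earns expected return $\gamma$, and every memoryless policy earns $0$. We measure the information retained at the junction by

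$$
I(\nu)=\mathbb E\,\big|\mathbb E[e^{\mathrm i\theta}\mid\sigma,m_1]\big|^2\in[0,1].
$$

**Theorem 2** (No informative stationary memory)**.** *Let $\beta>0$ and $n\ge1000/(\kappa\min\{1,b\})$. Every memory for Compass, with any number of states, satisfies*

$$
\operatorname{Gap}(\nu)\ \ge\ \frac{\kappa^2\,b\,\min\{1,b\}}{1152}\ I(\nu). \tag{7}
$$

*If $\nu$ is stationary, or is the limit of a convergent solution of equation 4, then $I(\nu)=0$. In that case the task critic is identically zero at the junction, its mean-squared error there is at least $1/3$, and the entropy-regularised actor fitted to it earns return $0$.*

The key idea is to rotate the memory, so that it treats each cue as a slightly larger angle. Because the heads are fitted, a rotation by $\eta$ costs only order $\eta^2I$ in regression loss. It also moves the heads' disagreement away from the actions that replay favours, which gains order $b\kappa\eta I$. A small rotation therefore improves every informative memory. Once the heads are refitted, the same is true again.

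The critic error does not shrink as $\beta\to0$. Only the size of the example grows, with $n$ of order $1/\beta$. For fixed $\gamma,\lambda_1,\lambda_2,\kappa$, equation 7 is also optimal up to a constant: the full-context memory has $I=1$, and Theorem 1 bounds its gap by $O(\min\{\beta,\beta^2\})$.

A network can perform this rotation in its first layer. Consider *continuous Compass*, in which $G$ is the whole circle and the behaviour has density $(1+\kappa\sin(\theta-a))/2\pi$.

**Corollary 3** (Arbitrary recurrent architectures)**.** *In continuous Compass, let the memory be a deterministic recurrent network that restarts at step 2. Suppose it reads the cue only through $U(\cos\theta,\sin\theta)^\top$, where the trainable matrix $U$ has no other use. Let the heads be exactly fitted and independent of $m$ at steps 0 and 2. Wherever the frozen-head loss $\mathcal L$ is differentiable in $U$,*

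$$
\|U\|_F\,\|\nabla_U\mathcal L\|_F\ \ge\ \tfrac12\,b\kappa\,I .
$$

*In particular, for every $\beta>0$, the gradient can vanish only where $I=0$.*

### 3.3 Forgetting from Every Initialisation

Theorem 2 leaves open that training drifts forever while remaining informative. Our second example rules this out, and it uses observation-based behaviour.

In the *waiting T-maze*, the cue is a uniform sign $x$. At the junction, UP gives $r=vx$ and DOWN gives $r=-vx$, both with $z=0$. A third action, WAIT, gives $r=0$ and $z=\sigma(2+\delta x)$. The behaviour chooses UP and DOWN with probability $p/2$ each, and WAIT otherwise. Here we set $I(\nu)=\mathbb E\big[\mathbb E[x\mid\sigma,m_1]^2\big]$.

**Theorem 4** (Global forgetting)**.** *Let $\beta>0$ and $\delta=\min\{1,b\}/50$. Let $0<p\le2/3$ and $v>0$ satisfy $pv^2\le\delta^2$. For any number of memory states and any initial table with entries at least $\nu_{\min}>0$, the solution of equation 4 satisfies*

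$$
\int_0^\infty I(\nu_\tau)\,d\tau\le\frac{4}{b\delta}\log\frac1{\nu_{\min}},
\qquad I(\nu_\tau)\to0 .
$$

The theorem covers uniform behaviour with stakes $v=\delta$, and unit stakes with $p=\delta^2$. It allows $\pi=\mu$, and it allows initial memories that are arbitrarily close to perfect. Any guess of $x$ at the junction is correct with probability at most $(1+\sqrt I)/2$, so training reduces the agent to chance.

Both cues prefer the memory state with the smallest predicted disagreement. The proof shows that the identity of this state never changes, which makes its log-probability a potential function. Changing the shape of the penalty does not help (Remark 8).

### 3.4 Unfreezing the Heads

Now let the heads minimise the conditional expectation of the whole loss $\ell$, with targets still detached. We call this *shared fitting*. By equation 5, its only effect at each step is to divide the fitted difference $q^-$ by $1+2\beta$. Combining the two terms in a single value loss follows the on-policy agent of Allen et al. (2024).

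**Theorem 5** (Shared fitting removes the obstruction)**.** *Under shared fitting, the following hold for every $\beta\ge0$.*

*(a) In every POMDP of our setting, the full-context memory is stationary.*

*(b) In Compass, for every $k$, some stationary $k$-state memory has task-critic mean-squared error at most $4\pi^2/k^2$ at the junction.*

*(c) In the waiting T-maze, equation 4 gives $I(\nu_\tau)\to1$ from every positive initial table with $\nu(\cdot\mid x{=}1,\sigma)\ne\nu(\cdot\mid x{=}{-1},\sigma)$ for both signs $\sigma$.*

At $\beta=0$ the two fitting rules coincide. Parts (b) and (c) therefore also describe the original objective without its discrepancy term, which identifies that term as the cause of both failures.

## 4 LIMITATIONS & FUTURE WORK

These are worst-case results for exactly fitted heads and fixed replay, and we report no experiments. They contradict neither the detection theorems of Anonymous (2026) nor their benchmark results. Both examples need a discrepancy that the memory cannot remove. We obtain it from a restart, and Remark 9 obtains it from a sliding window when $(\lambda_1,\lambda_2)=(0,1)$.

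Theorem 2 uses cue-dependent behaviour and does not describe non-convergent runs. Theorem 4 has neither restriction, but needs $pv^2=O(\beta^2)$. We do not know whether observation-based behaviour can force constant replay-weighted critic error at every stationary point as $\beta\to0$. Finally, Theorem 5 removes the harm in our examples, but does not show that the discrepancy term helps.

## 5 CONCLUSION

Freezing the value heads in the discrepancy loss gives the memory a reason to mislead them. With truncated context, an arbitrarily small weight can remove every useful stationary memory, or make training erase a cue that the critic losses alone would learn. The detection guarantee for the Retrace discrepancy therefore cannot be extended to a general learning guarantee for this objective. Training heads and memory on the same loss avoids the conflict.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

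## A LOWER BOUNDS FOR THE JOINT OBJECTIVE

**Relation to prior work.** That a biased sender cannot communicate fully is due to Crawford & Sobel (1982). Summing incentive constraints around a cycle is the idea behind cyclical monotonicity (Rochet, 1987). Differentiating a loss along a parameter symmetry is standard (Kunin et al., 2021). Theorem 5(c) parallels convergence results for common-interest signalling (Huttegger, 2007).

The circular games cited in Section 2.2 assume a rotational bias, whereas the bias in equation 5 only shrinks predictions towards zero. Our construction turns this shrinkage into a rotation through the replay weights, and bounds its effect uniformly over all memories. The proofs below use none of the cited results.

### A.1 The Upper Bound

*Proof of Theorem 1.* Fix $h$ and $a$, and let $\bar y=\mathbb E[y_t\mid h_t=h,a_t=a]$. For any fixed vector $q$, the conditional expectation of $\ell(q,y_t)$ equals $\ell(q,\bar y)$ plus a variance term that does not depend on $q$.

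The full-context memory has $q=\bar y$, and $\ell(\bar y,\bar y)=\beta(\bar y^-)^2$. By equation 5, every $q$ has $\ell(q,\bar y)\ge\beta(\bar y^-)^2/(1+2\beta)$. Changing the memory state therefore gains at most $2\beta^2(\bar y^-)^2/(1+2\beta)$. Sum over $(h,a)$ with weights $\Pr(h)\mu(a\mid h)$. □

### A.2 Reduction to the Junction

**Lemma 6** (Junction targets)**.** *In both examples, under either fitting rule, the heads at steps 0 and 2 do not depend on $m$. For every memory and target policy, the junction targets are $y^j=r+\gamma\lambda_jz$.*

*Proof.* The context at step 2 contains only the blank observation and $a_1$. The reward $z$ is $\sigma$ times a function of the cue and $a_1$, and $\sigma$ is independent of that pair. Hence $\mathbb E[z\mid h_2]=0$, and so $\mathbb E[z\mid m_2]=0$. All three targets at step 2 equal $z$, so all heads there vanish.

Step 2 has one legal action, so its trace coefficient is $\lambda_j$. Equation 1 now gives the junction targets. At step 0 the context is the observation itself, so $m_0$ is independent of the targets given $\omega_0$. □

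Consequently, only the junction rows of $\nu'$ affect $\mathcal L_\nu(\nu')$. From now on we write $m=m_1$.

### A.3 The Compass Environment

For $R\in[0,1]$, define

$$
w_R(u)=1+\kappa R\sin u,\qquad f_R(u)=\frac{R\cos u}{w_R(u)} .
$$

Then $\tfrac12\le w_R\le\tfrac32$, $|f_R|\le2R$, and $r=f_1(\theta-a)$. Since $|s+t|\le1+st$ for $s,t\in[-1,1]$,

$$
|f_R'(u)|=\frac{R\,|\sin u+\kappa R|}{w_R(u)^2}\le\frac{R}{w_R(u)}\le2R. \tag{8}
$$

For $\eta\in G$, define the rotated memory at the junction by $\nu^\eta(\cdot\mid\theta,\sigma)=\nu(\cdot\mid\theta+\eta,\sigma)$.

**Lemma 7** (Rotation inequality)**.** *In finite or continuous Compass, for every memory and every $\eta\in G$ with $0<\eta\le1/50$,*

$$
\mathcal L_\nu(\nu^\eta)-\mathcal L_\nu(\nu)\le-\big(\tfrac12b\kappa\eta-36\eta^2\big)\,I(\nu).
$$

*Proof.* **The fitted heads.** Let $\rho=\mathbb E[r\mid\sigma,m,a]$. Lemma 6 gives

$$
y^j=(1+\gamma\lambda_j\sigma)\,r+2\gamma\lambda_j\sigma,
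$$

and $q_j$ is the same expression with $\rho$ in place of $r$. The junction loss is therefore

$$
\ell=K_\sigma(\rho-r)^2+b\,(2+\rho)^2,\qquad K_\sigma=\sum_{j=0}^2(1+\gamma\lambda_j\sigma)^2\le9. \tag{9}
$$

Condition on $(\sigma,m)$. Write $\mathbb E[e^{\mathrm i\theta}\mid\sigma,m]=Re^{\mathrm i\phi}$ and $u=\phi-a$, and let $\langle\cdot\rangle$ denote the uniform average over $a\in G$.

The action is independent of $(\sigma,m)$ given $\theta$. Its conditional density relative to the uniform law is thus $\mathbb E[w_1(\theta-a)\mid\sigma,m]=w_R(u)$. Bayes' rule gives

$$
\rho=\frac{\mathbb E[\cos(\theta-a)\mid\sigma,m]}{w_R(u)}=f_R(u). \tag{10}
$$

The average $\langle\cdot\rangle$ is invariant under $u\mapsto u+\eta$. Since $G$ has more than two elements, $\langle w_R\rangle=1$ and $\langle\cos^2u\rangle=\tfrac12$.

**The effect of rotating.** Under $\nu^\eta$, the tuple $(\theta+\eta,\sigma,m,a+\eta)$ has the law that $(\theta,\sigma,m,a)$ has under $\nu$. The reward depends only on $\theta-a$. Hence $\mathcal L_\nu(\nu^\eta)$ is computed under the original law by evaluating the heads at $a-\eta$. This replaces $f_R(u)$ by $f_R(u+\eta)$ in equation 9.

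**The regression term.** By equation 10, $f_R(u)$ is the conditional mean of $r$, so the cross term vanishes. Using equation 8, the increase is

$$
K_\sigma\big\langle w_R(u)\,\big(f_R(u+\eta)-f_R(u)\big)^2\big\rangle\le36R^2\eta^2. \tag{11}
$$

**The discrepancy term.** Put $g=(2+f_R)^2-4=f_R\,(4+f_R)$. The change is $b$ times

$$
\begin{aligned}
\big\langle w_R(u)\,\big(g(u+\eta)-g(u)\big)\big\rangle
&=\big\langle\big(w_R(u-\eta)-w_R(u)\big)\,g(u)\big\rangle\\
&=-\kappa R\sin\eta\,\langle g\cos u\rangle-\kappa R\,(1-\cos\eta)\,\langle g\sin u\rangle .
\end{aligned}
$$

Pointwise, $g\cos u=R\cos^2u\,(4+f_R)/w_R\ge\tfrac43R\cos^2u$ and $|g|\le12R$. The last display is therefore at most

$$
-\kappa R^2\big(\tfrac23\sin\eta-6\eta^2\big)\le-\tfrac12\kappa R^2\eta, \tag{12}
$$

because $\sin\eta\ge0.99\eta$ and $6\eta\le0.12$. Add equation 11 to $b$ times equation 12, and average over $(\sigma,m)$ using $\mathbb E R^2=I(\nu)$. □

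*Proof of Theorem 2.* **The gap.** Let $\eta_0=\kappa\min\{1,b\}/144$, which is less than $1/50$. The condition on $n$ gives $2\pi/n\le\eta_0$, so some $\eta\in G$ lies in $[\eta_0/2,\eta_0]$. For this angle, $36\eta^2\le b\kappa\eta/4$. Lemma 7 yields

$$
\operatorname{Gap}(\nu)\ge\tfrac14b\kappa\eta\,I(\nu)\ge\tfrac18b\kappa\eta_0\,I(\nu),
$$

which is equation 7. In particular, stationary memories have $I=0$.

**Convergent runs.** Suppose a solution of equation 4 converges to $\nu$ with $I(\nu)>0$. The memory $\nu^\eta$ has smaller frozen loss. For each $\sigma$, it uses only states that $\nu$ uses with that $\sigma$. So there are a junction context $h$ and two such states $m,m'$ with

$$
\nu(m\mid h)>0\qquad\text{and}\qquad C_\nu(h,m')<C_\nu(h,m).
$$

The heads at states in use are continuous in the table, so the inequality eventually holds along the solution with a fixed margin. Equation 4 then sends $\nu_\tau(m'\mid h)/\nu_\tau(m\mid h)$ to infinity. This contradicts $\nu(m\mid h)>0$.

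**Consequences.** If $I=0$, equation 10 gives $q_0=\rho=0$. The squared error is then $\mathbb E r^2=\langle\cos^2u/w_1(u)\rangle\ge1/3$, with $u$ ranging over $G$. The entropy-regularised actor is a softmax of $q_0$, hence uniform.

For even $n$, the reflection $u\mapsto\pi-u$ preserves $G$ and negates $f_1$. Every policy that ignores $\theta$ therefore has $\mathbb E[r\mid\sigma]=0$ and $\mathbb Ez=0$, so its return is zero. The policy $a=\theta$ has $r=1$ and $\mathbb Ez=0$, so its return is $\gamma$. □

*Proof of Corollary 3.* Let $J$ be the matrix of rotation by $\pi/2$. Replacing $U$ by $Ue^{\eta J}$ produces $\nu^\eta$. Rotation preserves the law of $(\sigma,m)$, and action densities are bounded above and below. The loss along this curve therefore does not depend on the version of the junction conditional expectations.

Divide the inequality of Lemma 7 by $\eta$ and let $\eta\downarrow0$. This gives $\langle\nabla_U\mathcal L,UJ\rangle_F\le-b\kappa I/2$. Apply Cauchy–Schwarz and $\|UJ\|_F=\|U\|_F$. □

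### A.4 The Waiting T-Maze

*Proof of Theorem 4.* The junction rows for the two values of $\sigma$ evolve separately. Fix $\sigma$ and condition on it throughout. Costs are bounded, so the solution of equation 4 exists and stays positive for all time. Let

$$
\xi_m=\log\frac{\nu(m\mid x=1)}{\nu(m\mid x=-1)},\qquad s_m=\mathbb E[x\mid m]=\tanh(\xi_m/2).
$$

**The costs.** The action is independent of $(x,m)$. By Lemma 6, all heads equal $vs_m$ at UP and $-vs_m$ at DOWN, while head $j$ equals $\gamma\lambda_j\sigma(2+\delta s_m)$ at WAIT. Thus $C_\nu(x,m)=F_x(s_m)$, where

$$
F_x(s)=A(s-x)^2+(1-p)\,b\,(2+\delta s)^2,\qquad
A=3pv^2+(1-p)\gamma^2(\lambda_1^2+\lambda_2^2)\delta^2\le5\delta^2 .
$$

For $s\in[-1,1]$ and either cue, using $1-p\ge\tfrac13$ and $\delta\le b/50$,

$$
F_x'(s)\ge-4A+\tfrac23b\delta\ge-\tfrac25b\delta+\tfrac23b\delta\ge\tfrac14b\delta. \tag{13}
$$

**The order of states is preserved.** Since $F_1(s)-F_{-1}(s)=-4As$, equation 4 gives

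$$
\frac{d}{d\tau}(\xi_m-\xi_{m'})=4A\,(s_m-s_{m'}).
$$

The right-hand side is a bounded multiple of $\xi_m-\xi_{m'}$, so this difference keeps its sign. A state $m_*$ that minimises $s_m$ initially therefore minimises it at all times. Write $s_*=s_{m_*}$.

**The potential.** Let $\Psi=\tfrac12\sum_x\log\nu(m_*\mid x)$. By equations 4 and 13, and because $\mathbb Es_m=\mathbb Ex=0$,

$$
\frac{d\Psi}{d\tau}=\mathbb E\big[F_x(s_m)-F_x(s_*)\big]\ge\tfrac14b\delta\,\mathbb E[s_m-s_*]=-\tfrac14b\delta\,s_* .
$$

Expanding $\mathbb E[(s_m-s_*)(1-s_m)]\ge0$ gives $-s_*\ge\mathbb Es_m^2$. Hence $d\Psi/d\tau\ge\tfrac14b\delta\,\mathbb Es_m^2$.

We have $\Psi\le0$ at all times and $\Psi\ge\log\nu_{\min}$ initially. Integrating and averaging over $\sigma$ proves the integral bound. Finally, $\nu$ and $\xi$ have bounded time derivatives, so $I(\nu_\tau)$ is Lipschitz in $\tau$. A nonnegative, integrable Lipschitz function tends to zero. □

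*Remark 8* (Other penalties). Replace $(q^-)^2$ by $\varphi(q^-)$, where $\varphi$ is even, continuously differentiable and nonconstant. Choose $o$ with $\varphi'(\gamma|\lambda_1-\lambda_2|o)\ne0$, and let WAIT pay $z=\sigma(o+\delta x)$. For small $\delta$ of the appropriate sign, the penalty contributes a positive slope of order $|\delta|$ to $F_x$. When $pv^2\le\delta^2$, regression contributes only $O(\delta^2)$. Equation 13 then holds with another positive constant, and again $I(\nu_\tau)\to0$.

*Remark 9* (Sliding windows). Suppose the context is instead the last $W\ge2$ observations with their preceding actions, and $(\lambda_1,\lambda_2)=(0,1)$. Insert blank single-action steps so that $z$ is paid $W$ steps after the junction, when $\sigma$ has left the context. By backward induction, the heads with $\lambda_j=0$ vanish after the junction. The target with $\lambda_j=1$ is the Monte Carlo return. The junction targets are thus $r+\gamma^W\lambda_jz$. The proofs of Theorems 2 and 4 involve only junction rows, so both theorems hold with $b=\beta\gamma^{2W}$.

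### A.5 Shared Fitting

*Proof of Theorem 5.* Let $\hat y=\mathbb E[y_t\mid\omega,m,a]$. By equation 5, shared fitting gives $q_0=\hat y^0$, $q^+=\hat y^+$ and $q^-=\hat y^-/(1+2\beta)$. Up to a term that does not depend on the chosen memory state, the loss is then

$$
(\hat y^0-y^0)^2+\tfrac12(\hat y^+-y^+)^2+\frac{(\hat y^--y^-)^2}{2(1+2\beta)}. \tag{14}
$$

**(a)** Given $(h,a)$, the expectation of equation 14 is minimised by $\hat y=\mathbb E[y_t\mid h,a]$. The full-context memory attains this value for every action.

**(b)** By Lemma 6, equation 14 at the junction equals $K'_\sigma(\rho-r)^2$ for a constant $K'_\sigma>0$. For each $\sigma$, minimise $\mathbb E[(\rho(m,a)-r)^2\mid\sigma]$ jointly over $k$-state tables and functions $\rho$ with values in $[-2,2]$. A minimiser exists by compactness. Its $\rho$ is the conditional mean at every state in use, and no change of table can lower the loss. It is therefore stationary.

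For comparison, store the nearest of $k$ equally spaced angles $\hat\theta$ and predict $f_1(\hat\theta-a)$. By equation 8, this has error at most $2\pi/k$ pointwise. The minimiser's mean-squared error is thus at most $4\pi^2/k^2$.

**(c)** Fix $\sigma$ and write $I_\sigma=\mathbb Es_m^2$, which is initially positive by assumption. Up to a term independent of $m$, the junction cost is $A'(s_m-x)^2$ with $A'>0$.

We have $1-I_\sigma=\mathbb E(s_m-x)^2$. Each $s_m$ minimises this expression, so its motion does not contribute to the time derivative. Equation 4 therefore gives

$$
\frac{dI_\sigma}{d\tau}=\frac{A'}{2}\sum_x\operatorname{Var}_{m\sim\nu(\cdot\mid x)}\big[(s_m-x)^2\big]\ge0 .
$$

Since $I_\sigma\le1$, both variances tend to zero along some sequence $\tau_i\to\infty$. Pass to a subsequence on which $\nu$ and all $s_m$ converge. In the limit, $s_m$ is still the posterior mean at every state in use. It is also constant on the support of each row, because $s\mapsto(s-x)^2$ is injective on $[-1,1]$.

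If the two supports met, $s_m$ would be constant on their union and hence zero there. This would contradict $I_\sigma\ge I_\sigma(0)>0$. The supports are therefore disjoint, and the limiting value of $I_\sigma$ is $1$. Monotonicity gives $I_\sigma\to1$ along the whole solution. □
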